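# Large Stepsizes Can Make Kernel Gradient Descent with the Huber Loss Spatially Adaptive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient methods in a reproducing kernel Hilbert space are regularized implicitly by their stepsizes and their number of passes. For general convex losses, their learning rates are regarded as optimal when they match those of Tikhonov regularization. We show that this benchmark can be beaten by a power of the sample size $n$. We consider uniform inputs on $[0,1]^d$, bounded labels, and the Huber loss with a sufficiently large constant threshold. We construct a kernel and positive stepsizes, depending on $n$ and the smoothness $s$ but not on the data, for which full-batch gradient descent performs wavelet thresholding. After $O(\log^2 n)$ passes its last iterate attains, up to logarithms, the minimax rate over Besov balls with $1\le p<2$ and $s\ge d/p$. For functions of bounded variation this rate is $n^{-2/3}$, whereas linear estimators cannot beat $n^{-1/2}$. Large steps are necessary. In the empirical norm, for any kernel and any tuning that does not use the labels, neither Tikhonov regularization nor gradient descent with stepsizes at most the inverse smoothness constant beats the linear rate.

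**Keywords:** Gradient descent, implicit regularization, large stepsizes, spatial adaptivity, learning theory

## 1. Introduction

### 1.1 Background

Gradient descent (GD) and stochastic gradient descent (SGD) can learn in a reproducing kernel Hilbert space (RKHS) without a penalty. The stepsizes and the number of passes then act as the regularization parameter. This effect is well understood for least squares (Yao et al., 2007; Lin and Rosasco, 2017). For general convex losses, Lei, Hu and Tang (2021) proved that multi-pass SGD with decaying stepsizes matches, up to logarithms, the best known rates of Tikhonov regularization.

Their theory takes Tikhonov regularization as its standard of optimality. It leaves a basic question open. *Can the freedom to choose the loss and the stepsizes give a rate that no RKHS penalty gives?*

Functions of inhomogeneous smoothness are a natural test. A function of bounded variation can be learned with squared error $n^{-2/3}$, but estimators that are linear in the labels cannot improve on $n^{-1/2}$ (Donoho and Johnstone, 1998). This barrier covers kernel ridge regression. It also covers least squares SGD with any kernel, stepsizes and averaging chosen without the labels. It is a standard argument for preferring neural networks to kernels (Suzuki, 2019). GD with a non-quadratic loss is not linear in the labels, however, so the barrier does not decide what it can achieve.

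### 1.2 Main Contributions

We work with uniform inputs on a cube, bounded labels, and Besov classes with $1\le p<2$ and $s\ge d/p$. In this setting the answer depends on the size of the steps.

Our main result is that full-batch GD on the Huber loss, with a sufficiently large constant threshold, attains the minimax rate up to logarithms. The algorithm starts at zero, makes $O(\log^2n)$ passes, and returns its last iterate. It uses no penalty, projection, momentum or averaging. The kernel and the stepsizes are designed for the sample size and the smoothness, and are fixed before the data are seen. The rate follows from an oracle inequality of the kind known for wavelet thresholding.

The mechanism has two phases. In the first, large steps amplify the residual of every wavelet coefficient, and the linear tails of the loss stop the growth of the large residuals. The second phase contracts the residuals by the same total factor. Small coefficients return to their initial value zero, while large ones end up fitted.

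We also prove that small steps cannot do this. For every kernel and every smooth, nondegenerate convex loss, GD with label-independent stepsizes at most the inverse smoothness constant is held to the linear rate in the empirical norm. The same argument covers Tikhonov regularization.

**Organization of the paper.** Section 2 states the results and Section 3 compares them with earlier work. Section 4 gives the construction. Sections 5 and 6 analyze large and small stepsizes, and Section 7 concludes.

## 2. Problem Formulation and Main Results

Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from a probability measure $\rho$.

**Assumption 1** *The input is uniformly distributed on $[0,1]^d$, and $|y|\le1$.*

For a loss $\ell$, let $h_\rho$ minimize the population risk $\mathcal E(h)=\mathbb E[\ell(h(x),y)]$. We write $\|h\|_\rho^2=\mathbb E[h(x)^2]$ and $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$, and use $|\cdot|$ for Euclidean norms. A kernel is a bounded, measurable, positive semi-definite function $K$. Kernel GD is the iteration
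$$h_1=0,\qquad h_{t+1}=h_t-\frac{\eta_t}{n}\sum_{i=1}^n\ell'(h_t(x_i),y_i)K(x_i,\cdot),\qquad \eta_t>0. \tag{2.1}$$
Each iteration is one pass over the data.

The Huber loss with threshold $\tau$ equals $\frac12(a-y)^2$ if $|a-y|\le\tau$, and $\tau|a-y|-\tau^2/2$ otherwise. Its derivative is $\psi(a-y)$, where $\psi(u)=\max\{-\tau,\min\{\tau,u\}\}$. For $\tau\ge2$ we have $h_\rho(x)=\mathbb E[y|x]$ and $\mathcal E(h)-\mathcal E(h_\rho)\le\frac12\|h-h_\rho\|_\rho^2$.

Fix an integer $r\ge1$. A dyadic cube of level $l$ has side $2^{-l}$. Let $V_l$ consist of the functions that are polynomials of degree less than $r$ in each variable on every such cube. Let $\Pi_l$ be the $L_2$ projection onto $V_l$.

**Assumption 2** *Let $1\le p<2$, $s\ge d/p$, $R>0$ and $r=\lfloor s\rfloor+1$. We assume $\|h_\rho-\Pi_lh_\rho\|_{L_p}\le R2^{-ls}$ for all $l\ge0$.*

We denote by $\mathcal P$ the set of distributions satisfying Assumptions 1 and 2.

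**Remark 1** *Assumption 2 holds on balls of the Besov space $B^s_{p,\infty}$ (DeVore and Popov, 1988), and hence on Sobolev balls. For $d=s=p=1$ it holds for functions of bounded variation. Since the class contains a Hölder ball, no estimator has worst-case squared $L_2$ error of smaller order than $n^{-2s/(2s+d)}$ (Stone, 1982).*

### 2.1 Learning Rates with Large Stepsizes

Our main theorem is proved in Section 5.3.

**Theorem 2** *Let $d,s,p,R$ be as in Assumption 2. There are constants $\tau_0,n_0,C$, depending only on these, with the following property. Let $n\ge n_0$, and let $\ell$ be the Huber loss with threshold $\tau\in[\tau_0,n]$. There are a kernel and $T\le C\log^2n$ positive stepsizes, depending only on $n,d,s,\tau$, for which (2.1) satisfies*
$$\sup_{\rho\in\mathcal P}\mathbb E\big[\|h_{T+1}-h_\rho\|_\rho^2+\|h_{T+1}-h_\rho\|_n^2\big]\le Cn^{-\frac{2s}{2s+d}}\log^5n .$$

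Theorem 2 follows from an oracle inequality. Choose levels $0\le l_0<l_1$ such that
$$k:=2^{(l_1-l_0)d}\quad\text{and}\quad\varepsilon:=2^{l_0d/2}n^{-1/2}\log n\quad\text{satisfy}\quad k\varepsilon\le\log^{-3}n. \tag{2.2}$$
We call cubes of level $l_0$ *coarse* and cubes of level $l_1$ *fine*. The space $V_{l_1}\ominus V_{l_0}$ has an orthonormal wavelet basis, recalled in Section 4.3. Let $\vartheta_{Q,1},\vartheta_{Q,2},\dots$ be the coefficients of $h_\rho$ on the wavelets supported in the coarse cube $Q$.

**Theorem 3** *For every $r,d,R_0$ there are constants $\tau_0,n_0,C$ with the following property. Let $n\ge n_0$, and let $\ell$ be the Huber loss with threshold $\tau\in[\tau_0,n]$. Let Assumption 1 and (2.2) hold, and suppose that $\|h_\rho-\Pi_{l_1}h_\rho\|_\rho\le R_02^{-l_1d/2}$. With the kernel and stepsizes of Section 4, we have $T\le C\log^2 n$ and*
$$\begin{aligned}\mathbb E\big[\|h_{T+1}-h_\rho\|_\rho^2+\|h_{T+1}-h_\rho\|_n^2\big]\le{}&C\sum_{Q,j}\min\Big\{\vartheta_{Q,j}^2,\frac{\log^2n}{n}\Big\}+C\|h_\rho-\Pi_{l_1}h_\rho\|_\rho^2\\&+C\log^2n\,\Big(\varepsilon^2+\varepsilon\sum_Q\Big(\sum_j|\vartheta_{Q,j}|\Big)^2\Big).\end{aligned}$$

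**Remark 4** *Up to logarithms, the first term is the risk of an oracle that knows which coefficients exceed the noise level (Donoho and Johnstone, 1994), and $\varepsilon^2$ is the cost of fitting $V_{l_0}$. The cost $2^{l_1d}/n$ of fitting all of $V_{l_1}$ does not appear.*

### 2.2 Lower Bounds with Small Stepsizes

The lower bounds allow other losses. In each case $h_\rho$ and $\mathcal P$ refer to the loss in use.

**Assumption 3** *Each $\ell(\cdot,y)$ is convex and has an $L$-Lipschitz derivative. The functions $\ell(\cdot,\pm1)$ are strictly convex near zero, and $\ell'(0,1)<0<\ell'(0,-1)$.*

The least squares, logistic and squared hinge losses satisfy this assumption, as does the Huber loss with $\tau\ge2$. Let $K_{\mathbf x}$ be the matrix $(K(x_i,x_j)/n)_{i,j}$, and put
$$s'=s-\frac dp+\frac d2<s,\qquad \mathfrak r_n=n^{-\frac{2s'}{2s'+d}}.$$

**Theorem 5** *Let $d,s,p,R$ be as in Assumption 2. There are $c>0$ and $n_0$, depending only on these and on the loss, such that the following hold for $n\ge n_0$.*

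*(a) Let Assumption 3 hold. Let $\hat h$ be either the last iterate of (2.1) with $\eta_tL\|K_{\mathbf x}\|\le1$ for all $t$, or the minimizer of*
$$\sum_{i=1}^n\ell(h(x_i),y_i)+\lambda\|h\|_K^2,\qquad\lambda>0. \tag{2.3}$$
*The kernel, the stepsizes, $T$ and $\lambda$ may depend on $n$ and on the inputs, but not on the labels. Then $\sup_{\rho\in\mathcal P}\mathbb E\|\hat h-h_\rho\|_n^2\ge c\,\mathfrak r_n$.*

*(b) Let $\ell$ be the Huber loss with $\tau\ge2$. Fix any $K$ and $\lambda$, and let $\hat h_n$ and $\hat h_{n-1}$ minimize (2.3) with $n$ and $n-1$ examples. Then $\sup_{\rho\in\mathcal P}\mathbb E\big[\|\hat h_n-h_\rho\|_\rho^2+\|\hat h_{n-1}-h_\rho\|_\rho^2\big]\ge c\,\mathfrak r_n$.*

*(c) Let $h_\rho(x)=\mathbb E[y|x]$. Every estimator that is linear in the labels has worst-case expected squared error at least $c\,\mathfrak r_n$, in each of the two norms.*

The proof is in Section 6.2. Part (c) is classical and is included for comparison. The proof uses smooth bumps, so the bounds also hold on Besov balls and total variation balls themselves. Taking $d=s=p=1$ gives the following separation.

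**Corollary 6 (Bounded variation)** *Let Assumption 1 hold with $d=1$. Consider regression functions of total variation at most one, and the Huber loss with a sufficiently large constant threshold. With suitable data-independent kernels and stepsizes, GD has expected squared error $O(n^{-2/3}\log^5n)$ in both norms. With the same loss and any kernel, the estimators in Theorem 5(a) have worst-case expected squared error $\Omega(n^{-1/2})$ in the empirical norm.*

## 3. Discussions

### 3.1 Related Work on Implicit Regularization

Early stopping with convex losses was studied for GD by Lin et al. (2016) and Wei et al. (2019), and for multi-pass SGD by Lei et al. (2021). Schölpple et al. (2026) recently placed small-step GD and regularized risk minimization in one framework with common oracle inequalities. These works show that gradient methods are about as good as Tikhonov regularization.

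For least squares, GD can be polynomially better than ridge regression *with the same features* (Wu et al., 2025). Both methods are linear, so both obey Theorem 5(c). Theorem 2 improves on the worst-case rate of every such method for every choice of features.

### 3.2 Related Work on Spatial Adaptivity

The gap between linear and minimax rates on Besov classes is established in Donoho and Johnstone (1998), and for random designs in Zhang et al. (2002). Suzuki (2019) showed that empirical risk minimizers over suitable ReLU networks attain the minimax rate up to logarithms. Closest in spirit to our work, Qiao et al. (2024) proved near-optimal error, in the interior of the data range, for stable minima of univariate ReLU networks. Their result assumes that training has reached a sufficiently small loss. Our model has fixed features and a convex objective, and we analyze the whole trajectory.

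Some lower bounds for kernels use only that the output lies in the span of $n$ kernel sections (e.g., Mei et al., 2022). Those bounds remain valid for our algorithm.

### 3.3 Discussions on Stepsizes and Limitations

Beugnot et al. (2022) studied the benefits of large steps for quadratic objectives in Hilbert spaces, where the iteration is linear. Large steps have also been linked to sparsity and thresholding in nonconvex models (Even et al., 2023; Ahn et al., 2023). Our schedule borrows two ideas from optimization. Choosing stepsizes through the roots of a polynomial goes back at least to Young (1953). Interleaving long and short steps to separate scales is developed by Kelner et al. (2022).

Theorem 2 concerns what GD can achieve, and is not a practical recommendation. The kernel is built for the known input distribution, the two phases must be balanced, and the constants are large. The proof needs full gradients and an exactly quadratic zone in the loss. We do not prove the same rate for single-example SGD or for the logistic loss.

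## 4. Construction and Basic Idea

In Sections 4 and 5, the constants $C,c$ depend only on $r$ and $d$ unless stated otherwise, and $n$ is sufficiently large.

### 4.1 Basic Idea and Challenges

Consider one observation $y$ with $|y|\le2\tau$, and $K=1$. The residual $e=h-y$ evolves by $e\mapsto e-\eta\psi(e)$. Take $J$ steps of size $3$, followed by $J$ steps of size $3/2$.

If $|y|\le\tau2^{-J}$, the residual never leaves $[-\tau,\tau]$. It is multiplied by $(-2)^J(-1/2)^J=1$, so the output is $h=0$. For general $y$, the first phase keeps the residual in $[-2\tau,2\tau]$. The next step brings it into $[-\tau/2,\tau/2]$, and the output satisfies $|h-y|\le\tau2^{-J}$. Thus GD is a thresholding rule at level $\tau2^{-J}$.

Three obstacles arise in regression.

1. The loss acts on function values, while sparsity holds for the coefficients of overlapping wavelets. We give each wavelet a companion feature with a tall spike on a small private set, its *probe*. The kernel couples the pair, and only residuals on probes leave the quadratic zone.
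2. Bounded gradients need many steps to move a large coefficient, and sampling errors would accumulate meanwhile. We use a pair of steps that reduces any residual to a bounded size at once.
3. Fitting the coarse part of $h_\rho$ perturbs all the other coefficients. We make the coarse features much faster than the others, and refit them between long steps.

### 4.2 The Stepsizes and a Thresholding Lemma

Define
$$O=\frac12\begin{pmatrix}1&\sqrt3\\ \sqrt3&-1\end{pmatrix},\qquad B=I+\frac O2,\qquad A=\begin{pmatrix}1&0\\0&1/5\end{pmatrix},\qquad\gamma_\pm=\frac{14\pm2\sqrt{34}}3 .$$
The matrix $O$ is a reflection, so $B$ has eigenvalues $1/2$ and $3/2$. The polynomial $(1-\gamma_-z)(1-\gamma_+z)=1-\frac{28}3z+\frac{20}3z^2$ takes the values $-2$ and $2$ at these points. It is also proportional to the characteristic polynomial of $BA$, which has trace $7/5$ and determinant $3/20$. Hence
$$(I-\gamma_+B)(I-\gamma_-B)=2O,\qquad I-B=-O/2,\qquad(I-\gamma_+BA)(I-\gamma_-BA)=0. \tag{4.1}$$

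Let $q$ be a large even absolute constant, fixed in the next proof, and let $J\ge2$ be even. Form a list $\gamma_0,\dots,\gamma_{S-1}$ from

- $qJ$ *expanding cycles* $(\gamma_-,\gamma_+)$, followed by
- $J$ *contracting cycles* $(\gamma_-,\gamma_+,1,\dots,1)$, each with $q+1$ ones.

By (4.1), the product of the matrices $I-\gamma_tB$ is $2O$ over an expanding cycle and $-2^{-q}I$ over a contracting cycle. Over the whole list it is $I$.

Number the cycles from zero and put $M=2^{qJ}$. The amplification at the start of cycle $i$ is $g_i=2^i$ for $i\le qJ$, and $g_i=M2^{-q(i-qJ)}$ for $qJ\le i\le qJ+J$. Set $G_t=g_i$ for $t$ in cycle $i$, and $G_S=1$. Then $G_t\ge1$ and $\sum_t1/G_t\le C$.

For $\omega>0$, we call a number $\nu$ *admissible* for $e=(e',e'')\in\mathbb R^2$ if
$$\nu=0\ \text{ whenever }|e''|\le\omega,\qquad\nu\text{ lies between }0\text{ and }\tfrac9{10}e'',\qquad|\nu-\tfrac45e''|\le7\omega. \tag{4.2}$$

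**Lemma 7** *Suppose that vectors in $\mathbb R^2$ satisfy*
$$e_{t+1}=e_t-\gamma_tB\big(e_t-(0,\nu_t)+z_t\big),\qquad0\le t<S,$$
*where $\nu_t$ is admissible for $e_t$ and the $z_t$ are arbitrary. Let $P=\sum_{t<S}|z_t|/G_t$. There are absolute constants $C$ and $c_1\in(0,1]$ such that:*

*(a) $|e_t|\le CG_t(|e_0|+P)$ for all $t\le S$.*

*(b) If $|e_0|+P\le c_1\omega/M$, then $|e_t|\le\omega$ for all $t\le S$, and $|e_S-e_0|\le CP$.*

*(c) In all cases, $|e_S|\le C(\omega/M+P)$.*

**Proof** Let $\bar e_i$ be the state at the start of cycle $i$, with $\bar e_{qJ+J}=e_S$. Let $\pi_i$ be the sum of $|z_t|$ over cycle $i$, so that $P=\sum_i\pi_i/g_i$.

By the second condition in (4.2), $e_{t+1}=(I-\gamma_tBH_t)e_t-\gamma_tBz_t$ for a diagonal matrix with $I/10\preceq H_t\preceq I$. The spectrum of $B^{1/2}H_tB^{1/2}$ lies in $[1/20,3/2]$. Hence $I-BH_t$ contracts the norm $|B^{-1/2}\cdot|$ by the factor $19/20$. It follows that, throughout cycle $i$,
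$$|e_t|\le C_1(|\bar e_i|+\pi_i), \tag{4.3}$$
where $C_1$ does not depend on $q$.

By the third condition in (4.2), $e_t-(0,\nu_t)$ is within $7\omega$ of $Ae_t$. The last identity in (4.1) then bounds the state after the first two steps of cycle $i$ by $C_2(\omega+\pi_i)$, with $C_2$ independent of $q$. Fix an even $q\ge2$ with $\sqrt3\,(19/20)^{q+1}C_2\le1/(2C_1)$. We obtain
$$|\bar e_{i+1}|\le C(\omega+\pi_i)\quad\text{for all }i,\qquad|\bar e_{i+1}|\le\frac{\omega}{2C_1}+C\pi_i\quad\text{for }i\ge qJ. \tag{4.4}$$

Call cycle $i$ *quiet* if $C_1(|\bar e_i|+\pi_i)\le\omega$, and *loud* otherwise. In a quiet cycle every $\nu_t$ vanishes, by (4.3). Therefore
$$\frac{|\bar e_{i+1}|}{g_{i+1}}\le\frac{|\bar e_i|}{g_i}+\frac{C\pi_i}{g_i}. \tag{4.5}$$

We claim that a loud cycle $i$ satisfies
$$\omega/g_i\le C(|e_0|+P)\quad\text{if }i\le qJ,\qquad\omega/g_i\le CP\quad\text{if }i>qJ. \tag{4.6}$$
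For the first loud cycle, the first bound follows from (4.5) and the definition of loudness. It extends to later indices $i\le qJ$ because $g_i$ is increasing there. For $i>qJ$, (4.4) gives $\omega<\omega/2+C(\pi_{i-1}+\pi_i)$, which proves the second bound.

If $i'<i$ and all cycles strictly between $i'$ and $i$ are quiet, then (4.4) and (4.5) give
$$|\bar e_i|/g_i\le C(\omega/g_{i'}+P). \tag{4.7}$$
For (a), take $i'$ to be the last loud cycle before $i$, and combine (4.7), (4.6) and (4.3). If there is no such cycle, use (4.5) and (4.3). For (c), take $i=qJ+J$. Let $i'$ be the last loud cycle with index above $qJ$, or let $i'=qJ$ if there is none. Then (4.7) and (4.6) give the bound.

Under the hypothesis of (b) with $c_1$ small, part (a) gives $|e_t|\le\omega$, so every $\nu_t$ vanishes. Put $\Phi_t=\prod_{t'<t}(I-\gamma_{t'}B)$. Each factor is invertible, so $\|\Phi_{t+1}^{-1}\|\le C/G_t$. Since $\Phi_S=I$, we have $e_S-e_0=-\sum_t\gamma_t\Phi_{t+1}^{-1}Bz_t$. This proves (b). ∎

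We can now specify the schedule. Let $J$ be the largest even integer with $2^{qJ}\le\tau/\sqrt\varepsilon$, and set
$$\omega=\tau\sqrt\varepsilon/4,\qquad\delta=\sqrt{k\varepsilon}\le\log^{-3/2}n.$$
Then $\varepsilon/4\le\omega/M\le C\varepsilon$ and $S\le C\log n$. GD takes the *long steps* $n^2\gamma_0,\dots,n^2\gamma_{S-1}$ in this order. Before each long step, and after the last one, it takes a *run* of $\lceil2\log_2n\rceil$ steps of size one. Thus $T\le C\log^2n$.

### 4.3 The Kernel

Fix a coarse cube $Q$, with uniform probability measure $\rho_Q$. Let $V$ be the restriction of $V_{l_1}$ to $Q$. All bases below are normalized in $L_2(\rho_Q)$.

Let $\varphi^0$ be a vector listing an orthonormal basis of the restriction of $V_{l_0}$ to $Q$. For each dyadic cube in $Q$ of level $l\in[l_0,l_1)$, choose an orthonormal basis of the functions in $V_{l+1}\ominus V_l$ supported on that cube, as in Alpert (1993). This gives wavelets $\varphi_1,\dots,\varphi_N$, where $N=r^d(k-1)$.

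Equivalence of norms on polynomials yields the following facts. We have $|\varphi^0|\le C$, and the absolute values of the level-$l$ wavelets sum to at most $C2^{(l-l_0)d/2}$ at each point. Hence
$$\sum_j|\varphi_j(x)|\le C\sqrt k. \tag{4.8}$$
The integral kernel $\Pi(x,x')$ of the projection onto $V$ is bounded by $Ck$, and vanishes unless $x$ and $x'$ lie in the same fine cube. Each $\Pi_l$ has norm at most $C$ on $L_\infty$.

Put $\varepsilon_j=\varepsilon$ for $1\le j\le N$, and $\varepsilon_0=1-N\varepsilon\ge1/2$. Lyapunov's theorem states that a nonatomic, finite-dimensional vector measure has convex range (Rudin, 1991, Theorem 5.5). Applying it repeatedly, we partition $Q$ into sets $U_j^\pm$, $0\le j\le N$, such that
$$\int_{U_j^\pm}fg\,d\rho_Q=\frac{\varepsilon_j}2\int_Qfg\,d\rho_Q\qquad\text{for all }f,g\in V. \tag{4.9}$$
Let $U_j=U_j^+\cup U_j^-$, and let $\sigma=\pm1$ on $U_j^\pm$. The probe of $\varphi_j$ is $U_j$, and its companion feature is
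$$\chi_j=\sigma\Big(\frac{\varphi_j\mathbf 1_{U_0}}{\sqrt{5\varepsilon_0}}+\beta\mathbf 1_{U_j}\Big),\qquad\beta=\frac2{\sqrt{5\varepsilon}} .$$
Write $\Psi_j=(\varphi_j,\chi_j)$ and $\Psi=(\varphi^0,\Psi_1,\dots,\Psi_N)$. By (4.9), the entries of $\Psi$ are orthonormal. Also $|\Psi(x)|^2\le C/\varepsilon$. Define
$$K(x,x')=2^{l_0d}\Big(\varphi^0(x)\cdot\varphi^0(x')+n^{-2}\sum_{j=1}^N\Psi_j(x)^\top B\,\Psi_j(x')\Big)$$
when $x$ and $x'$ lie in the same coarse cube, and $K(x,x')=0$ otherwise.

With this kernel, GD runs separately on each coarse cube. Put $m=n2^{-l_0d}$, so that $m\varepsilon^2=\log^2n$, and write $\widehat{\mathbb E}f=\frac1m\sum_{i:x_i\in Q}f(x_i,y_i)$. On $Q$, an iterate has the form $w\cdot\Psi$, where $w=(u,v)$ and $v$ consists of blocks $v_j=(a_j,b_j)$. With $F(w)=\widehat{\mathbb E}\,\ell(w\cdot\Psi,y)$, a step of size $\eta$ is
$$u\leftarrow u-\eta\nabla_uF(w),\qquad v_j\leftarrow v_j-\eta n^{-2}B\nabla_{v_j}F(w). \tag{4.10}$$

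## 5. Large-stepsize Analysis

Let $\theta$ be the coefficient vector of $\Pi_{l_1}h_\rho$ on $Q$. Its blocks are $(\theta_j,0)$, where $\theta_j=2^{l_0d/2}\vartheta_{Q,j}$. Superscripts $u$ and $v$ denote the two parts of a vector. Put
$$\Theta=\sum_{j=1}^N|\theta_j|,\qquad\varrho=\|h_\rho-\Pi_{l_1}h_\rho\|_{L_2(\rho_Q)}.$$
The hypothesis of Theorem 3 gives $\sqrt k\varrho\le R_0$. Write $\widehat{\mathbb E}[(y-\theta\cdot\Psi)\Psi]=\bar\zeta+\zeta$, where $\bar\zeta$ is the expectation. Bessel's inequality gives $|\bar\zeta|\le\varrho$. The next lemma is proved in Appendix A.

**Lemma 8** *With probability at least $1-n^{-10}$, the following hold in every coarse cube.*

*(a) The matrix $\Delta=\widehat{\mathbb E}[\Psi\Psi^\top]-I$ satisfies $\|\Delta\|\le\sqrt\varepsilon$.*

*(b) Every coordinate of $\zeta$ is at most $\varepsilon\log^{-1/4}n$ in absolute value.*

*(c) For all $j\ge1$ and all fine cubes $Q'$, we have $|\varepsilon^{-1}\widehat{\mathbb E}\mathbf 1_{U_j}-1|\le\sqrt\varepsilon$ and $\widehat{\mathbb E}\mathbf 1_{U_j\cap Q'}\le2\varepsilon/k$.*

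We now work on this event, in a fixed cube $Q$. Part (a) and the Cauchy–Schwarz inequality give $|\nabla F(w)|\le2\tau$ for all $w$. Hence a unit step moves $v$ by at most $3\tau n^{-2}$. Since $\tau\le n$, a whole run moves $v$ by at most $\varepsilon^2$.

### 5.1 Decomposition of Gradients

Define
$$\|w\|_*=|u|+\Big\|\sum_ja_j\varphi_j\Big\|_\infty+\Big\|\sum_jb_j\varphi_j\Big\|_\infty .$$
We have $|w|\le\|w\|_*$. By (4.8), $\|w\|_*$ is at most $C\sqrt k$ times the largest absolute coordinate of $w$. A fixed $2\times2$ matrix, applied to every block, is bounded in this norm.

Call $w$ *regular* if $\|w\|_*\le c_0\tau$. We choose $c_0\in(0,1]$ so that regularity implies $|u\cdot\varphi^0+\sum_ja_j\varphi_j|\le\tau/4$ on $Q$ and $|w\cdot\Psi|\le\tau/2$ on $U_0$. We take $\tau_0\ge4$.

**Lemma 9** *For regular $w$,*
$$\nabla F(w)=w-\theta-\zeta-\nu(w)+Z(w). \tag{5.1}$$
*Here $\nu(w)$ has zero $u$-part and blocks $(0,\nu_j)$, and $\nu_j$ is admissible for the $j$-th block of $w-\theta-\zeta$. The remainder satisfies*
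$$|Z(w)|\le C\sqrt\varepsilon\Big(|w-\theta|+\sum_{j:\nu_j\ne0}|b_j|\Big)+\varrho,\qquad\|Z(w)\|_*\le C\delta|w-\theta|+CR_0. \tag{5.2}$$
*Moreover, $w\mapsto\nabla_uF(w)-u$ is $C\delta$-Lipschitz, in the Euclidean norm, on the set of regular vectors.*

**Proof** Let $o=(w\cdot\Psi-y)-\psi(w\cdot\Psi-y)$ be the part of the residual beyond the threshold. Then
$$\nabla F(w)=(I+\Delta)(w-\theta)-\zeta-\bar\zeta-\widehat{\mathbb E}[o\Psi]. \tag{5.3}$$
Regularity gives $o=0$ on $U_0$. On a probe $U_j$, the residual is within $\tau/2$ of $\sigma\beta b_j$. On that probe, therefore, $\sigma o$ lies between $0$ and $\beta b_j$, is within $3\tau/2$ of $\beta b_j$, and vanishes if $|b_j|\le2\omega$.

Let $\nu_j$ be $\varepsilon\beta$ times the average of $\sigma o$ over the examples in $U_j$. Since $\varepsilon\beta^2=4/5$, the number $\nu_j$ lies between $0$ and $\frac45b_j$, is within $6\omega$ of $\frac45b_j$, and vanishes if $|b_j|\le2\omega$. Let $e''$ be the second entry of the $j$-th block of $w-\theta-\zeta$. Then $|b_j-e''|\le\varepsilon\le\omega/8$. If $|e''|\le\omega$, we get $\nu_j=0$. Otherwise $b_j/e''\in[7/8,9/8]$. This proves (4.2). Note also that $\nu_j=0$ forces $o=0$ at every example in $U_j$.

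The $\chi_j$-coordinate of $\widehat{\mathbb E}[o\Psi]$ equals $\varepsilon^{-1}\widehat{\mathbb E}[\mathbf 1_{U_j}]\,\nu_j$. By Lemma 8(c), it differs from $\nu_j$ by at most $\sqrt\varepsilon|b_j|$. The other coordinates are the coefficients of the function $f(x)=\widehat{\mathbb E}[o\,\Pi(x,\cdot)]\in V$. Lemma 8(c) gives
$$\|f\|_\infty\le Ck\sum_{j:\nu_j\ne0}\frac{2\varepsilon}k\,\beta|b_j|\le C\sqrt\varepsilon\sum_{j:\nu_j\ne0}|b_j|\le C\delta|w-\theta|.$$
The coefficient vector of $f$ has $*$-norm at most $C\|f\|_\infty$.

The remaining contributions to $Z$ are $\Delta(w-\theta)$, $-\bar\zeta$, and the differences in the $\chi_j$-coordinates. Their total Euclidean norm is at most $2\sqrt\varepsilon|w-\theta|+\varrho$, and their $*$-norm is at most $C\sqrt k$ times this. This proves (5.2).

Finally, let $w$ and $\tilde w$ be regular. Then $|o-\tilde o|\le|(w-\tilde w)\cdot\Psi|\,\mathbf 1_{Q\setminus U_0}$, and $\widehat{\mathbb E}\mathbf 1_{Q\setminus U_0}\le C\delta^2$. The Cauchy–Schwarz inequality gives $|\widehat{\mathbb E}[(o-\tilde o)\varphi^0]|\le C\delta|w-\tilde w|$. Together with (5.3) and $\|\Delta\|\le\delta$, this proves the last claim. ∎

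### 5.2 Estimation of Norm

Let $w^{(t)}$ be the iterate just before long step $t$, and let $w^{(S)}$ be the final iterate. Each of these is the end of a run. Put $e_t=v^{(t)}-\theta^v-\zeta^v$.

**Lemma 10** *If $\tau_0$ is sufficiently large, then every iterate is regular, and*
$$|\nabla_uF(w^{(t)})|\le C\delta\tau n^{-2},\qquad0\le t\le S. \tag{5.4}$$

**Proof** The initial point is regular. Suppose that all iterates up to some time are regular, and put $\Gamma=1+R_0+\delta\tau$. We have $\|\theta\|_*+\|\zeta\|_*\le C$. By (5.2), $\|Z\|_*\le C\Gamma$ at all these iterates. We bound the two parts of the next iterate.

By (5.1), a unit step from $w$ produces $u^+=\theta^u+\zeta^u-Z^u(w)$, so $|u^+|\le C\Gamma$. If both ends of a unit step are regular, the Lipschitz bound in Lemma 9 gives
$$|\nabla_uF(w^+)|=\big|(\nabla_uF(w^+)-u^+)-(\nabla_uF(w)-u)\big|\le C\delta\big(|\nabla_uF(w)|+3\tau n^{-2}\big).$$
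Here $C\delta\le1/4$. At the end of a run of regular iterates, the left side is therefore at most $2\tau n^{-4}+C\delta\tau n^{-2}$, which gives (5.4). The following long step then moves $u$ by at most $C\delta\tau$. For either type of step, the next iterate has $|u|\le C\Gamma$.

By (4.10), (5.1) and the third condition in (4.2), long step $t$ maps $e_t$ to $(I-\gamma_tBA)e_t$ plus an error, where matrices act on each block. The error has $*$-norm at most $C(\sqrt k\omega+\Gamma)\le C\Gamma$. Any part of a run adds at most $C\sqrt k\varepsilon^2\le C$. By (4.1), every product of $q+4$ consecutive matrices $I-\gamma_tBA$ is zero. Thus only boundedly many errors contribute to the next iterate, and its $v$-part has $*$-norm at most $C\Gamma$.

The next iterate therefore satisfies $\|w\|_*\le C(1+R_0+\delta\tau)$. This is at most $c_0\tau$ when $\tau_0$ and $n$ are large, which completes the induction. ∎

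### 5.3 Estimation of Learning Rates

**Proof of Theorem 3** Combine each long step with the run that follows it. By Lemmas 9 and 10, each block $e_{t,j}$ satisfies the recursion of Lemma 7. The perturbations $z_{t,j}$ form a vector $z_t$ with
$$|z_t|\le|Z(w^{(t)})|+C\varepsilon^2.$$
Let $P_j=\sum_t|z_{t,j}|/G_t$ and $P=(P_j)_j$. Minkowski's inequality gives $|P|\le\sum_t|z_t|/G_t$. We first bound $|P|$.

By Lemma 8(b) and $|v^{(0)}|\le\varepsilon^2$, we have $|e_{0,j}|\le|\theta_j|+c_1\varepsilon/8$. Define
$$\mathcal A=\{j:|\theta_j|+P_j>c_1\varepsilon/8\}.$$
For $j\notin\mathcal A$, Lemma 7(b) applies, so $\nu_j=0$ at every $w^{(t)}$. For $j\in\mathcal A$, Lemma 7(a) gives $|e_{t,j}|\le CG_t(|\theta_j|+P_j)$. Also $|b_j|\le2|e_{t,j}|$ whenever $\nu_j\ne0$. Using Lemma 7(a) for the remaining blocks, we obtain at $w^{(t)}$
$$|e_t|+\sum_{j:\nu_j\ne0}|b_j|\le CG_t\big(\Theta+\sqrt k|P|+\sqrt k\varepsilon\big).$$
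By (5.1) and (5.4),
$$|u^{(t)}-\theta^u|\le C\varepsilon+|Z(w^{(t)})|. \tag{5.5}$$
Hence $|w^{(t)}-\theta|\le|e_t|+C\sqrt k\varepsilon+|Z(w^{(t)})|$. Substitute these bounds into (5.2), and move the term $C\sqrt\varepsilon|Z(w^{(t)})|$ to the left. This gives
$$|Z(w^{(t)})|\le CG_t\big(\sqrt\varepsilon\Theta+\delta|P|+\varepsilon\big)+2\varrho,\qquad 0\le t\le S. \tag{5.6}$$
Dividing by $G_t$ and summing, we get $|P|\le CS(\sqrt\varepsilon\Theta+\delta|P|+\varepsilon)+C\varrho$. Since $S\delta\le C\log^{-1/2}n$, it follows that
$$|P|\le C\log n\,(\sqrt\varepsilon\Theta+\varepsilon)+C\varrho. \tag{5.7}$$

We turn to the final iterate. For $j\notin\mathcal A$, Lemma 7(b) gives $|v_j^{(S)}-v_j^{(0)}|\le CP_j$, and we have $|\theta_j|\le\varepsilon$. For $j\in\mathcal A$, Lemma 7(c) gives $|v_j^{(S)}-(\theta_j,0)|\le C(\varepsilon+P_j)$, and we have $\varepsilon\le C(|\theta_j|+P_j)$. In both cases,
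$$|v_j^{(S)}-(\theta_j,0)|\le C\min\{|\theta_j|,\varepsilon\}+CP_j+|v_j^{(0)}|.$$
Combine this with (5.7), and with (5.5) and (5.6) at $t=S$. We obtain
$$|w^{(S)}-\theta|^2\le C\Big(\sum_j\min\{\theta_j^2,\varepsilon^2\}+\varrho^2+(\varepsilon^2+\varepsilon\Theta^2)\log^2n\Big). \tag{5.8}$$

The average of the left side over the coarse cubes is $\|h_{T+1}-\Pi_{l_1}h_\rho\|_\rho^2$. By Lemma 8(a), the corresponding empirical squared norm is at most twice this. The average of the right side is the bound in the theorem. The function $h_\rho-\Pi_{l_1}h_\rho$ has the same expected squared size in both norms, so it is covered by that bound as well.

Outside the event of Lemma 8, (2.1) gives $\|h_{T+1}\|_\infty\le\tau\sup_xK(x,x)\sum_t\eta_t\le Cn^4\log n$. This event contributes at most $C/n\le C\varepsilon^2$ to the expectation. ∎

**Proof of Theorem 2** Constants may now depend on $s,p,R$. Let $l_0$ be the smallest level with $2^{-l_0s}\le\varepsilon$, and let $l_1$ be the largest level allowed by (2.2). For large $n$ we have $l_1>l_0$ and
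$$\varepsilon\asymp2^{-l_0s}\asymp\Big(\frac{\log^2n}n\Big)^{\frac s{2s+d}},\qquad k\asymp\frac1{\varepsilon\log^3n}.$$

The function $h_\rho-\Pi_{l_1}h_\rho$ is bounded by $C$, and $p<2$. Assumption 2 therefore gives $\|h_\rho-\Pi_{l_1}h_\rho\|_\rho^2\le C2^{-l_1sp}$. Since $sp\ge d$, the hypothesis of Theorem 3 holds with a constant $R_0$. Since also $p\ge1$,
$$\|h_\rho-\Pi_{l_1}h_\rho\|_\rho^2\le C2^{-l_0s}/k\le C\varepsilon^2\log^3n .$$

Wavelets of level $l$ are orthogonal to $V_l$. In each coarse cube, it follows that
$$\Theta\le C\sum_{l\ge l_0}2^{(l-l_0)d/2}\|h_\rho-\Pi_lh_\rho\|_{L_1(\rho_Q)}.$$
The norm on the right has average at most $R2^{-ls}$ over the coarse cubes, and maximum at most $2^{l_0d/p}R2^{-ls}$. Because $s\ge d/p>d/2$, the average of $\Theta$ is at most $C\varepsilon$ and its maximum is at most $C$. Hence the average of $\Theta^2$ is at most $C\varepsilon$.

Finally, $\sum_j\min\{\theta_j^2,\varepsilon^2\}\le\varepsilon\Theta$. The bound in Theorem 3, which is the average of the right side of (5.8), is thus at most $C\varepsilon^2\log^3n\le Cn^{-2s/(2s+d)}\log^5n$. ∎

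## 6. Small-stepsize Analysis

We show that each estimator in Theorem 5 is a linear image of the noise plus a correction, and that the correction is small whenever the estimator is accurate. Throughout this section, $\mathbb R^n$ carries the inner product $\langle\mathbf a,\mathbf b\rangle_n=\frac1n\sum_ia_ib_i$.

### 6.1 Estimation of Averaged Gradients

Let $\mathbf h_t=(h_t(x_i))_i$ and $\mathbf g_t=(\ell'(h_t(x_i),y_i))_i$. Put $\Lambda=\sum_{t\le T}\eta_t$ and $\bar{\mathbf g}=\Lambda^{-1}\sum_{t\le T}\eta_t\mathbf g_t$. Then $\mathbf h_{T+1}=-\Lambda K_{\mathbf x}\bar{\mathbf g}$. The following bound does not involve the kernel.

**Lemma 11** *Let Assumption 3 hold, and let $\eta_tL\|K_{\mathbf x}\|\le1$ for all $t$. Then $\|\bar{\mathbf g}-\mathbf g_{T+1}\|_n\le2L\|\mathbf h_{T+1}\|_n$.*

**Proof** The function $\mathcal F(\mathbf a)=\frac1n\sum_i\ell(a_i,y_i)$ is convex and $L$-smooth. Hence (Nesterov, 2004, Theorem 2.1.5)
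$$\mathcal F(\mathbf a)\ge\mathcal F(\mathbf b)+\langle\nabla\mathcal F(\mathbf b),\mathbf a-\mathbf b\rangle_n+\frac1{2L}\|\nabla\mathcal F(\mathbf a)-\nabla\mathcal F(\mathbf b)\|_n^2. \tag{6.1}$$
Write $[\mathbf g]=\langle\mathbf g,K_{\mathbf x}\mathbf g\rangle_n$. Apply (6.1) to $\mathbf h_t$ and $\mathbf h_{t+1}$ in both orders, and use $\eta_tK_{\mathbf x}\preceq I/L$. This gives two known descent estimates (see, e.g., Teboulle and Vaisbourd, 2023):
$$\mathcal F(\mathbf h_t)-\mathcal F(\mathbf h_{t+1})\ge\frac{\eta_t}2\big([\mathbf g_t]+[\mathbf g_{t+1}]\big),\qquad[\mathbf g_{t+1}]\le[\mathbf g_t].$$
Summing the first and using the second, we get
$$\mathcal F(\mathbf h_t)-\mathcal F(\mathbf h_{T+1})\ge\frac{\eta_t}2[\mathbf g_t]+\Big(\frac{\eta_t}2+\sum_{t<t'\le T}\eta_{t'}\Big)[\mathbf g_{T+1}].$$
Multiplying by $\eta_t$ and summing over $t$ gives
$$\sum_t\eta_t\big(\mathcal F(\mathbf h_t)-\mathcal F(\mathbf h_{T+1})\big)\ge\frac12\sum_t\eta_t^2[\mathbf g_t]+\frac{\Lambda^2}2[\mathbf g_{T+1}].$$
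On the other hand, $\mathbf h_t-\mathbf h_{T+1}=\sum_{t'\ge t}\eta_{t'}K_{\mathbf x}\mathbf g_{t'}$, so
$$\sum_t\eta_t\langle\mathbf g_t,\mathbf h_t-\mathbf h_{T+1}\rangle_n=\frac12\sum_t\eta_t^2[\mathbf g_t]+\frac{\Lambda^2}2[\bar{\mathbf g}].$$
Now apply (6.1) with $\mathbf a=\mathbf h_{T+1}$ and $\mathbf b=\mathbf h_t$, and sum with weights $\eta_t$. Jensen's inequality and the last two displays give
$$\frac\Lambda{2L}\|\bar{\mathbf g}-\mathbf g_{T+1}\|_n^2\le\frac{\Lambda^2}2\big([\bar{\mathbf g}]-[\mathbf g_{T+1}]\big)\le\Lambda^2\langle K_{\mathbf x}\bar{\mathbf g},\bar{\mathbf g}-\mathbf g_{T+1}\rangle_n .$$
The right side is at most $\Lambda\|\mathbf h_{T+1}\|_n\|\bar{\mathbf g}-\mathbf g_{T+1}\|_n$, which proves the lemma. ∎

### 6.2 Estimation of Lower Bounds

The next lemma extends the classical bias–variance argument for linear estimators by allowing an arbitrary correction.

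**Lemma 12** *Let $\mathcal S$ be a linear map from $\mathbb R^n$ to a Hilbert space. Let $f_1,\dots,f_D$ be orthogonal elements of that space with $\|f_j\|^2\le\bar\alpha$. For each $j$, let $\xi^j\in\mathbb R^n$ have independent, bounded, centered coordinates of variance at least $\sigma_0^2$, and let $o^j$ be any random vector. With $\mu=n\bar\alpha/(\sigma_0^2D)$,*
$$\sum_j\mathbb E\big[\|\mathcal S(\xi^j+o^j)-f_j\|^2+\mu\|o^j\|_n^2\big]\ge\sum_j\|f_j\|^2.$$

**Proof** Let $W=(I+\mathcal S\mathcal S^*/\mu)^{-1}$. For every $z$, the minimum over $o$ of $\|z+\mathcal So\|^2+\mu\|o\|_n^2$ equals $\langle z,Wz\rangle$. Taking $z=\mathcal S\xi^j-f_j$ shows that the $j$-th summand is at least
$$\langle f_j,Wf_j\rangle+\frac{\sigma_0^2}n\operatorname{tr}(\mathcal S^*W\mathcal S)=\|f_j\|^2-\langle f_j,(I-W)f_j\rangle+\frac{\bar\alpha}D\operatorname{tr}(I-W).$$
Orthogonality gives $\sum_j\langle f_j,(I-W)f_j\rangle\le\bar\alpha\operatorname{tr}(I-W)$. Summing over $j$ finishes the proof. ∎

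**Proof of Theorem 5** Fix a nonzero smooth function supported in $(0,1)^d$. Rescale it to each of the $D=2^{ld}$ cubes of level $l$, and multiply by $c_22^{-l(s-d/p)}$. For small $c_2$, the resulting functions $f_j$ lie in a small Besov ball and are uniformly small. In particular they satisfy Assumption 2. They have disjoint supports and a common squared norm $\alpha\asymp2^{-2ls'}$.

Let $\rho_j$ have uniform inputs and labels $\pm1$, with conditional probabilities chosen so that $\ell'(f_j(x),y)$ has conditional mean zero. Assumption 3 makes this possible, and it ensures that $f_j$ minimizes the risk. The conditional variance is $|\ell'(f_j(x),1)\,\ell'(f_j(x),-1)|$, which is at least a constant $\sigma_0^2>0$.

Let $\mu_0>0$ be a constant to be chosen. Take the smallest $l$ with $2n\alpha/(\sigma_0^2D)\le\mu_0$. Then $\alpha\asymp\mathfrak r_n$, and $D=O(\sqrt n)$ because $s'\ge d/2$. By Lemma A.1(a), for large $n$ all $\|f_j\|_n^2$ lie in $[\alpha/2,2\alpha]$ with probability at least $1/2$.

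Suppose that under each $\rho_j$ we can write $\hat h=\mathcal S(\xi+o)$, where $\mathcal S$ depends neither on $j$ nor on the labels, and $\xi$ is as in Lemma 12 given the inputs. Condition on the inputs and apply that lemma with $\bar\alpha=2\alpha$. In either of the two norms,
$$\frac1D\sum_j\mathbb E_{\rho_j}\big[\|\hat h-f_j\|^2+\mu_0\|o\|_n^2\big]\ge\frac\alpha4. \tag{6.2}$$
Let $\mathcal R$ be the worst-case error that we wish to bound from below. It suffices to find such a representation with
$$\mathbb E_{\rho_j}\|o\|_n^2\le C_3(\mathcal R+\alpha), \tag{6.3}$$
where $C_3$ depends only on the loss. Indeed, with $\mu_0=1/(8C_3)$, inequality (6.2) then gives $\mathcal R\ge\alpha/9$.

*Part (a).* Put $\xi_i=\ell'(f_j(x_i),y_i)$. The GD output is a label-independent linear image of $\bar{\mathbf g}$. For $o=\bar{\mathbf g}-\xi$, Lemma 11 gives
$$\|o\|_n\le2L\|\hat h\|_n+L\|\hat h-f_j\|_n\le3L\|\hat h-f_j\|_n+2L\|f_j\|_n.$$
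This implies (6.3). The minimizer of (2.3) equals $-\frac1{2\lambda}\sum_i\ell'(\hat h(x_i),y_i)K(x_i,\cdot)$. So it has the required form with $\|o\|_n\le L\|\hat h-f_j\|_n$.

*Part (b).* Put $\xi_i=y_i-f_j(x_i)$ and $\tilde o_i=(\hat h_n(x_i)-y_i)-\psi(\hat h_n(x_i)-y_i)$. The stationarity equation shows that $\hat h_n$ is kernel ridge regression applied to the labels $y_i+\tilde o_i$. We may therefore take $o_i=f_j(x_i)+\tilde o_i$.

Let $\hat h^{-i}$ be the minimizer with example $i$ removed. Comparing the two objectives at their minimizers gives $\ell(\hat h_n(x_i),y_i)\le\ell(\hat h^{-i}(x_i),y_i)$. Since $\tau\ge2$,
$$|\tilde o_i|\le\big(|\hat h^{-i}(x_i)-y_i|-\tau\big)_+\le|\hat h^{-i}(x_i)-f_j(x_i)|.$$
The right side has second moment $\mathbb E\|\hat h_{n-1}-f_j\|_\rho^2$, which gives (6.3).

*Part (c).* Take $\xi_i=y_i-f_j(x_i)$ and $o_i=f_j(x_i)$. ∎

## 7. Conclusions

For uniform inputs and bounded labels, a designed kernel and a data-independent schedule make GD on the Huber loss nearly minimax over Besov classes with $1\le p<2$ and $s\ge d/p$. In the empirical norm, this rate is polynomially faster than that of Tikhonov regularization or small-step GD, for any kernel and any label-independent tuning. Implicit regularization can therefore be stronger than every RKHS penalty with the same loss, even though the features are fixed and the objective is convex. It remains open whether the same holds for single-example SGD, for standard kernels, or for the logistic loss.

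## Appendix A. Concentration Inequalities

Part (a) below is the matrix Chernoff inequality (Tropp, 2012). Part (b) is Bernstein's inequality (Boucheron et al., 2013).

**Lemma A.1** *(a) Let $X_i$ be independent positive semi-definite $D\times D$ matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i=I$. For $0<t\le1$,*
$$\Pr\Big\{\Big\|\sum_iX_i-I\Big\|\ge t\Big\}\le2De^{-t^2/(3b)}.$$

*(b) Let $X_i$ be independent centered real variables with $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le a$. For $t>0$,*
$$\Pr\Big\{\Big|\sum_iX_i\Big|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2a+2bt/3}\Big).$$

**Proof of Lemma 8** Recall that $m\varepsilon^2=\log^2n$.

For (a), use $X_i=m^{-1}\mathbf 1_Q(x_i)\Psi(x_i)\Psi(x_i)^\top$ in Lemma A.1(a), with $b=C/(m\varepsilon)$ and $t=\sqrt\varepsilon$. The exponent is at most $-c\log^2n$.

For (b), we have $|y-\theta\cdot\Psi|\le C$. Apply Lemma A.1(b) to each coordinate, with $a=C/m$, $b=C/(m\sqrt\varepsilon)$ and $t=\varepsilon\log^{-1/4}n$. The exponent is at most $-c\log^{3/2}n$.

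For (c), equation (4.9) shows that the expected numbers of examples in $U_j$ and $U_j\cap Q'$ are $m\varepsilon$ and $m\varepsilon/k\ge\log^2n$. Apply the scalar case of Lemma A.1(a), with $t=\sqrt\varepsilon$ and $t=1$ respectively. Both exponents are at most $-c\log^2n$.

The matrix dimensions and the number of events are polynomial in $n$, so a union bound completes the proof. ∎
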